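# Tight Approximation Bounds for 1D Partitioning on Heterogeneous Processors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of cutting a chain of $N$ tasks into contiguous parts for $K$ processors of different speeds, when the processors may be used in any order. This problem is known to be NP-complete, and we ask how well it can be approximated. Let $B_{opt}$ be the optimal bottleneck value, $w_{max}$ the largest task weight, and $e_{min}$ the smallest speed. For every fixed $\epsilon>0$, we give a polynomial-time algorithm with bottleneck value at most $\max\{(1+\epsilon)B_{opt},\,w_{max}/e_{min}\}$. Under the Exponential Time Hypothesis (ETH), the second term cannot be improved: for every fixed $g>1$, the best polynomial-time ratio on instances with $w_{max}/e_{min}\le gB_{opt}$ is exactly $g$. For unrestricted instances, we achieve any ratio $\alpha\ge\varphi+\epsilon$, where $\varphi$ is the golden ratio, in $O(N)+K^{O(1+\lg K/\lg\alpha)}\lg N$ time. Under ETH, this exponent is optimal up to a constant factor for ratios up to a fixed power of $N$. Thus ratio $K^{\epsilon}$ is attainable in polynomial time, while under ETH ratio $N^{o(1)}$ is not. Finally, achieving any fixed ratio below $\sqrt2$ is NP-hard.

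**Key Words:** one-dimensional partitioning; heterogeneous systems; load balancing; approximation schemes; hardness of approximation.

## 1 Introduction

This paper is concerned with load balancing for a one-dimensional workload on processors of unequal speeds. Each processor receives a contiguous piece of the workload, and the objective is to minimize the largest execution time. If the order of the processors along the chain is prescribed, this is the *chains-on-chains partitioning* (CCP) problem. If the order may be chosen, it is the *chain partitioning* (CP) problem.

Pınar and Aykanat [11] showed that heuristics for CCP can be replaced by exact algorithms at almost no cost. They also formulated CP and proved it NP-complete. CP is the natural model for a cluster whose network imposes no order on its machines. Their result leaves open whether heuristics can be replaced there too, by efficient algorithms that are guaranteed to be close to optimal.

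We show that the answer is governed by the *granularity*

$$g=\frac{w_{max}}{e_{min}B_{opt}},$$

which compares the time of the heaviest task on the slowest processor with the optimum. Our results are as follows.

1. Ratio $\max\{1+\epsilon,g\}$ is attainable in polynomial time for every fixed $\epsilon>0$ (Theorem 9). In particular, CP has a polynomial-time approximation scheme when $g\le1$, with no restriction on the number or spread of the speeds. Under ETH, for every fixed bound $g>1$ on the granularity, no fixed ratio below $g$ is attainable in polynomial time (Theorem 12).
2. On unrestricted instances, ratio $\alpha\ge\varphi+\epsilon$ is attainable in $O(N)+K^{O(1+\lg K/\lg\alpha)}\lg N$ time, where $\varphi=(1+\sqrt5)/2$ (Theorem 5). Under ETH, time $N^{\Omega(\lg N/\lg\alpha)}$ is necessary for ratios up to a fixed power of $N$ (Theorem 12). So CP has a constant-factor approximation in quasi-polynomial time, but under ETH has none in polynomial time.
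3. Achieving any fixed ratio below $\sqrt2$ is NP-hard (Theorem 13). Hence the algorithm in item 2 cannot be improved to an approximation scheme unless NP has quasi-polynomial-time algorithms.

Both algorithms work by reducing the number of distinct speeds. Without contiguity, one would move the work of very slow processors to the fastest one. In a chain, that work may be scattered over many places, and exponentially slow processors can be indispensable. We show that $\varphi$ is exactly the threshold beyond which they can be dropped. For item 1, we go further and reduce the number of speeds to a constant, by combining processors into teams.

Section 2 gives the definitions, and Section 3 discusses earlier work. The algorithms are presented in Section 4 and the lower bounds in Section 5.

## 2 Preliminaries

An instance consists of a chain of $N$ tasks with positive weights $w_1,\dots,w_N$, of total weight $W$, and a set $\mathcal P$ of $K$ processors with positive speeds $e_p$. We assume $2\le K\le N$. For a set $F$ of processors, $e(F)$ denotes its total speed. Logarithms are to base 2.

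A *mapping* partitions the chain into subchains and assigns them to distinct processors. The subchain of a processor is its *part*, and the weight of the part is its *load* $L_p$. A processor is *idle* if its part is empty, and *busy* otherwise. The *cost* of a mapping is $\max_p L_p/e_p$, and $B_{opt}$ is the minimum cost. An algorithm has *ratio* $\alpha$ if it always returns a mapping of cost at most $\alpha B_{opt}$. Clearly

$$\frac{W}{Ke_{max}}\le\frac{W}{e(\mathcal P)}\le B_{opt}\le\frac{W}{e_{max}}.\tag{1}$$

It suffices to cover the chain by possibly overlapping subchains, since a cover can be trimmed to a mapping without increasing any load. Running times count arithmetic operations and comparisons. Their $O(N)$ term pays for computing $w_{max}$ and the prefix sums of the weights.

ETH states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in $O(2^{\delta n})$ time. By the sparsification lemma [8], it implies the same statement with $n$ bounding both the number of variables and the number of clauses.

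We use *1-in-3 SAT*, in which every clause must contain exactly one true literal. The standard replacement of $x\vee y\vee z$ by $(\bar x,a,b)$, $(b,y,c)$, $(c,d,\bar z)$, with new variables $a,b,c,d$, has linear size. So ETH also excludes $O(2^{\delta n})$ time, for some $\delta>0$, for 1-in-3 SAT with $n$ variables and at most $n$ clauses.

## 3 Previous Work on the CP Problem

### 3.1 Exact Algorithms and Heuristics

CCP has been studied since the work of Bokhari [2]. For identical processors, Frederickson [6] solved it in linear time, and Nicol [9] gave a fast parametric search over prefix sums.

Heterogeneous processors are treated in [11, Appendix B] and by Pınar, Tabak, and Aykanat [12]. These works solve CCP exactly and prove CP NP-complete, and [12] also evaluates heuristics. Benoit, Rehn-Sonigo, and Robert [1] gave another NP-completeness proof and further heuristics in the setting of pipeline workflows.

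The greedy bound $W/e(\mathcal P)+w_{max}/e_{min}$ of [11] gives ratio $1+g$, and (1) gives ratio $K$. We know of no better earlier guarantee for arbitrary speeds, and of no earlier constant-factor inapproximability result.

### 3.2 Dynamic Programming

The following standard dynamic program is efficient when there are few processor types.

LEMMA 1. *Suppose that every processor has a load limit, and that the limits take $d$ distinct values. Given prefix sums, one can find a mapping within these limits, or determine that none exists, in $O(d(K+1)^d\lg N)$ time.*

PROOF. For a vector $x$ of counts, let $R(x)$ be the length of the longest prefix that can be mapped onto $x_j$ processors of type $j$, for $j=1,\dots,d$. The farthest index that one processor can reach is nondecreasing in its starting index. Hence $R(x)$ is the maximum, over $j$ with $x_j>0$, of the farthest index that type $j$ reaches from $R(x-\mathbf 1_j)$. Each such index takes one binary search, and there are at most $(K+1)^d$ vectors. □

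### 3.3 Related Techniques

Without contiguity, Hochbaum and Shmoys [7] gave an approximation scheme for arbitrary speeds. We use their dual approximation framework, which guesses the optimum and relaxes the resulting capacities. The shifting of groups in Lemma 8 adapts the linear grouping of Fernandez de la Vega and Lueker [5].

The closest hardness result is due to Chakrabarty, Goyal, and Krishnaswamy [3], who proved that non-uniform $k$-center is NP-hard to approximate within any constant. We borrow their idea of matching geometrically spaced sizes to the levels of a tree, which they use to encode the firefighter problem [4]. Their reduction does not transfer directly to CP. It uses exponentially large empty distances, whereas every stretch of a chain must be given to some processor. The identity $\varphi=1+1/\varphi$, used in Lemma 3, also appears in their algorithm for two radii. Encoding groups of Boolean variables as numbers, as in Lemma 11, is standard; see [10].

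## 4 Proposed CP Algorithms

### 4.1 Restricting the Range of Speeds

We first show that a single idle processor makes all much slower processors unnecessary.

LEMMA 2. *Suppose that a mapping of cost at most $B$ leaves a processor of speed $\lambda$ idle. For every integer $t\ge2$, there is a mapping of cost at most $(1+2^{4-t})B$ whose busy processors all have speed at least $2^{-t}K^{-(2t+1)}\lambda$.*

PROOF. Let $\delta=1/(2t+1)$. Among the mappings of cost at most $B$, choose one that maximizes

$$\Psi=\sum_{p\text{ idle}}e_p^{\delta}.$$

Since $\Psi\ge\lambda^\delta$, its fastest idle processor $Q$ has speed at least $K^{-(2t+1)}\lambda$. Scale the speeds and weights so that $e_Q=B=1$. It suffices to avoid all speeds below $2^{-t}$.

List the busy processors in chain order. If $F$ is consecutive in this list and $e(F)\le1$, then $Q$ could take all the parts of $F$ and leave $F$ idle. By the choice of the mapping,

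$$\sum_{p\in F}e_p^\delta\le1.\tag{2}$$

Call a busy processor *small* if its speed is at most $1/4$. A small processor satisfies $e_p^\delta\ge2e_p$. Let $F$ be a maximal run of small processors. If $e(F)>1$, some prefix of $F$ has total speed in $(3/4,1]$, and this prefix violates (2). So $e(F)\le1$, and (2) holds for $F$ itself. If $F$ contains all busy processors, we give the chain to $Q$ and are done.

Otherwise, let $a$ be a fastest member of $F$. By (2), every other member has $e_p^\delta\le1/2$. Therefore

$$e(F\setminus\{a\})=\sum_{p\in F\setminus\{a\}}e_p^\delta\,(e_p^\delta)^{2t}\le4^{-t}.$$

If $e_a\ge2^{-t}$, give all the parts of $F$ to $a$, whose load becomes at most $(1+2^{-t})e_a$. If $e_a<2^{-t}$, these parts weigh less than $2^{1-t}$ in total, and we give them to a busy processor adjacent to the run.

Do this for every maximal run. A processor $p$ that is not small receives at most two runs, so its load grows by less than $2^{2-t}<2^{4-t}e_p$. Every processor that remains busy has speed at least $2^{-t}$. □

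An optimal mapping may have no idle processor. The next lemma creates one where it is needed.

LEMMA 3. *For every $0<\eta\le1/2$, at least one of the following exists:*

*(a) a mapping of cost at most $(\varphi+\eta)B_{opt}$ that leaves idle a processor of speed at least $\eta e_{max}/K$;*

*(b) a mapping of cost at most $(1+\varphi\eta)B_{opt}$ that uses only speeds at least $e_{max}/\varphi$.*

PROOF. Scale so that $e_{max}=B_{opt}=1$, and take an optimal mapping. Call a processor *large* if its speed is at least $1/\varphi$, *tiny* if it is below $\eta/K$, and *medium* otherwise. We may assume that all large and medium processors are busy, since otherwise (a) holds. The tiny processors have total load less than $\eta$.

If there is no medium processor, give each run of tiny parts to an adjacent large processor. This yields (b).

Otherwise, some large processor $a$ and medium processor $b$ have only tiny parts between them. Give the parts of $a$ and $b$, and everything between them, to a fastest processor $Q$. Its load is at most $1+1/\varphi+\eta=\varphi+\eta$. If $a\ne Q$, give the former part of $Q$ to $a$. That part weighs at most $1\le\varphi e_a$. Now $b$ is idle, so (a) holds. □

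COROLLARY 4. *For $0<\epsilon\le1$, there is a mapping of cost at most $(\varphi+\epsilon)B_{opt}$ that uses only speeds at least $e_{max}K^{-(4t+2)}$, where $t=\lceil\lg(64/\epsilon)\rceil$.*

PROOF. Apply Lemma 3 with $\eta=2^{-t}$. Case (b) gives the claim directly. In case (a), apply Lemma 2. The cost factor is at most $(\varphi+\eta)(1+16\eta)\le\varphi+\epsilon$. The speeds used are at least $4^{-t}K^{-(2t+2)}e_{max}\ge K^{-(4t+2)}e_{max}$. □

The constant $\varphi$ cannot be lowered here. Let both the weights and the speeds be $1,\varphi^{-1},\dots,\varphi^{-(K-1)}$, so that $B_{opt}=1$. At any cost below $\varphi$, the first task needs the fastest processor, and that processor cannot also take the second task. By induction, all $K$ processors are needed.

THEOREM 5. *Fix $\epsilon>0$. For every $\alpha\ge\varphi+\epsilon$, CP can be approximated with ratio $\alpha$ in $O(N)+K^{O(1+\lg K/\lg\alpha)}\lg N$ time. The constant in the exponent depends only on $\epsilon$.*

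PROOF. We may assume $\epsilon\le1$. Let $\theta=\alpha/(\varphi+\epsilon/2)$, and choose a rational $\gamma\in[\theta^{1/4},\theta^{1/2}]$. Then $\lg\gamma=\Omega(\lg\alpha)$.

Discard the processors below the speed bound of Corollary 4, applied with $\epsilon/2$. Round the other speeds down to values $e_{max}\gamma^{-i}$, with $i$ an integer. This leaves $O(1+\lg K/\lg\alpha)$ distinct speeds, and the new optimum $B'$ is at most $\gamma(\varphi+\epsilon/2)B_{opt}$.

Try $B=\gamma^iW/(Ke_{max})$ for $i=0,1,\dots$, applying Lemma 1 with limits equal to $B$ times the rounded speeds. By (1), the first success occurs after $O(1+\lg K/\lg\alpha)$ trials and has $B\le\gamma B'\le\alpha B_{opt}$. □

### 4.2 Removing Processors of Small Total Capacity

We now turn to polynomial time. In this and the next subsection, weights are scaled so that $w_{max}=1$, and $q\ge12$ is an integer. Each processor has a *capacity* $c_p\ge1$, and $c(F)$ denotes the total capacity of a set $F$.

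A processor is *slow* if $c_p<q$, and *fast* otherwise. Let $H$ be the set of processors with $c_p\ge q^2$. A mapping has *stretch* $\sigma$ if $L_p\le c_p$ for all slow processors and $L_p\le\sigma c_p$ for all fast ones.

LEMMA 6. *Let $F$ be a set of fast processors. A subchain of weight at most $\sigma c(F)$ can be divided among $F$ with loads $L_p\le(\sigma+1/q)c_p$.*

PROOF. Each processor in turn takes the shortest remaining prefix of weight at least $\sigma c_p$, or all that remains if there is no such prefix. This exhausts the subchain. Each load exceeds $\sigma c_p$ by at most $1\le c_p/q$. □

The next lemma shows that a small stretch compensates for the loss of some fast processors. The extra capacity may be located far from the lost parts. We use it to release nearby slow processors, which can then be moved anywhere because each of them can hold any single task.

LEMMA 7. *Suppose that a mapping of stretch 1 exists, and let $D\subseteq H$ satisfy $c(D)\le c(H)/(5q)$. Then there is a mapping of stretch $1+4/q$ in which all of $D$ is idle.*

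PROOF. Lay the tasks along the real interval $[0,W]$, and take a mapping of stretch 1. Regard an empty part as the point 0. For a fast processor $p\notin D$, let $\ell_p=(1+1/q)c_p$ if $p\in H$, and $\ell_p=L_p$ otherwise.

A *block* consists of a set $F$ of such processors and an interval in $[0,W]$ that has length $\ell(F)=\sum_{p\in F}\ell_p$ and contains their parts. Start with one block for each fast processor outside $D$. While the interiors of two blocks intersect, merge their sets and choose an interval of the combined length that contains both intervals.

If any set $F$ in this process has $\ell(F)\ge W$, Lemma 6 maps the whole chain onto $F$ and we are done. Otherwise, the process ends with blocks whose interiors are disjoint. A block with no member of $H$ is a single original part.

The total length of the blocks exceeds the total load of their processors by at least $c(H\setminus D)/q$. This excess lies in the parts of slow processors and of $D$. Let $R$ be the set of slow processors whose parts overlap a block in positive length. Since $c(H\setminus D)\ge4q\,c(D)$,

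$$c(R)\ge c(H\setminus D)/q-c(D)\ge3c(D).\tag{3}$$

Extend each block to include all the slow parts and all the tasks that it overlaps. Only blocks with a member of $H$ grow, and each grows by at most $2q\le2c(F)/q$. Every block is now a subchain of weight at most $(1+3/q)c(F)$, which we divide among $F$ by Lemma 6. Slow processors outside $R$ keep their parts, and those in $R$ are released.

All uncovered tasks lie in the parts of $D$. Every block contains an endpoint of an original part, so it can remove only a prefix or a suffix from a part of $D$. Thus each $p\in D$ leaves at most one uncovered subchain, of weight at most $c_p$.

Cover these subchains one at a time with processors from $R$. Each processor takes the longest remaining prefix that fits its capacity. This prefix is nonempty, because capacities are at least 1. If the processor does not finish the subchain, its capacity is less than its load plus the weight of the next task. These next tasks are distinct, so such processors have total capacity less than $2c_p$. The processor that finishes the subchain has capacity less than $q\le c_p$.

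Hence less than $3c_p$ capacity is spent on the subchain of $p$. By (3), the processors in $R$ suffice. □

### 4.3 An Approximation Scheme Based on Processor Teams

LEMMA 8. *Given prefix sums and capacities $c_p\ge1$, one can do one of the following in $K^{O(q^3\lg q)}\lg N$ time:*

*(a) report correctly that no mapping of stretch 1 exists;*

*(b) find a mapping with $L_p\le(1+14/q)c_p$ for all $p$, and with $L_p\le1$ whenever $c_p=1$.*

PROOF. We may assume that all capacities are below $W\le N$, since otherwise one processor suffices.

*Groups.* Let $V=c(H)/(35q)$. For $\beta\ge2$, *band* $\beta$ consists of the processors with $q^\beta\le c_p<q^{\beta+1}$. A nonempty band is *dense* if its total capacity exceeds $V/q$, and *sparse* otherwise. There are at most $35q^2$ dense bands.

Scan the sparse bands in increasing order and collect them into groups $G_1,\dots,G_m$, closing a group as soon as its capacity reaches $V$. Then

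$$V\le c(G_i)\le(1+1/q)V\quad\text{and}\quad m\le35q.$$

The sparse bands left over have total capacity at most $V$. Let $D$ consist of these bands and the first three groups, or all groups if $m<3$. Then $c(D)\le7V=c(H)/(5q)$.

*Teams.* For $i\le m-3$, let $\beta_i$ be the highest band in $G_i$, and put $\tau_i=q^{\beta_i+2}$. Members of $G_i$ have capacity below $\tau_i/q$. Members of $G_{i+3}$ lie in bands $\beta_i+3$ and above, so they have capacity at least $q\tau_i$. Define

$$n_i=\sum_{p\in G_{i+3}}\lceil c_p/\tau_i\rceil\le(1+1/q)^2V/\tau_i.$$

Divide $G_i$ into $n_i$ *teams* by repeatedly adding a processor to a team of least total capacity. The team capacities differ by at most $\tau_i/q$, so each is at least

$$V/n_i-\tau_i/q\ge(1-3/q)\tau_i.\tag{4}$$

*The reduced system.* Keep all processors outside the sparse bands. For each team formed from $G_i$, add one *virtual* processor of capacity $\tau_i$. By (4) the teams are nonempty, so this system has at most $K$ processors.

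Suppose that the original system has a mapping of stretch 1. By Lemma 7, it has one of stretch $1+4/q$ that avoids $D$. By Lemma 6, the part of each $p\in G_{i+3}$ can then be divided among $\lceil c_p/\tau_i\rceil$ virtual processors of capacity $\tau_i$. So the reduced system has a mapping of stretch $1+5/q$.

*Solving the reduced system.* Give slow processors the limit $c_p$, and all others the limit $(1+5/q)c_p$. Round each limit up to an integer power of $1+1/q$, which leaves a limit of 1 unchanged. The processors outside $H$ yield $O(q\lg q)$ distinct limits, as does each dense band. The virtual processors yield at most $35q$. Apply Lemma 1 with $d=O(q^3\lg q)$.

If no mapping is found, report (a). Otherwise, divide the part of each virtual processor among its team. By (4) and Lemma 6, every load is at most the capacity times

$$\frac{(1+1/q)(1+5/q)}{1-3/q}+\frac1q\le1+\frac{14}q.\qquad\square$$

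Figure 1 gives the complete algorithm.

```
TEAM-PARTITION (ε)
  scale the weights so that w_max = 1;
  q ← ⌈17/ε⌉;  B ← W / e(P);
  loop
    c_p ← max{B e_p, 1} for every processor p;
    build the teams and the reduced system of Lemma 8;
    if Lemma 1 finds a mapping for the reduced system then
      divide each virtual part among its team;
      return the resulting mapping;
    B ← (1 + 1/q) B;
```

Figure 1: Chain partitioning with processor teams.

THEOREM 9. *For $0<\epsilon\le1$, the algorithm in Fig. 1 runs in $O(N)+K^{O(\epsilon^{-3}\lg(2/\epsilon))}\lg N$ time. It returns a mapping in which every processor satisfies*

$$L_p\le\max\{(1+\epsilon)B_{opt}\,e_p,\ w_{max}\}.$$

PROOF. A mapping of stretch 1 exists whenever $B\ge B_{opt}$. By (1) and Lemma 8, the algorithm stops after $O(q\lg K)$ iterations, with $B\le(1+1/q)B_{opt}$. A processor with $c_p=1$ has load at most $w_{max}$. Every other processor has load at most $(1+14/q)Be_p\le(1+\epsilon)B_{opt}e_p$. □

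COROLLARY 10. *CP has a polynomial-time approximation scheme on instances of granularity at most 1. For every fixed $g>1$, it has a polynomial-time algorithm with ratio $g$ on instances of granularity at most $g$.*

## 5 Lower Bounds

### 5.1 Optimality of the Proposed Algorithms

One reduction gives lower bounds matching both Theorem 5 and Corollary 10. It needs only two task weights.

LEMMA 11. *There is a constant $C\ge1$ with the following property. Let $\Phi$ be a 1-in-3 SAT formula with $n$ variables and at most $n$ clauses. Let $h\ge1$ be an integer and $g>1$ a rational, and put $r=\lceil n/h\rceil$ and $A=\lceil g\rceil$. For any integer $N\ge2^{C(h+r\lg A)}$, in time polynomial in $N$ one can either recognize that $\Phi$ is unsatisfiable or construct a CP instance such that:*

*(i) it has $N$ tasks, its task weights are 1 and $g$, and $e_{min}=1$;*

*(ii) if $\Phi$ is satisfiable, then $B_{opt}=1$;*

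*(iii) if $\Phi$ is unsatisfiable, then $B_{opt}\ge g$.*

PROOF. *Vectors.* Divide the variables into $r$ nonempty groups of size at most $h$, and the clauses into $r$ groups of size at most $h$. Number the clauses in each group from 0. Put $U=4^h$ and $d=4r$. For each assignment to each variable group, create a vector $u\in\{0,\dots,U\}^d$ as follows.

- The first $r$ coordinates are the indicator vector of the variable group.
- Each of the next $r$ coordinates belongs to a clause group. Its $t$th base-4 digit is the number of literals in clause $t$ that this assignment makes true.
- The last $2r$ coordinates are $U-u_1,\dots,U-u_{2r}$.

The number $G$ of vectors satisfies $r\le G\le r2^h$. The target vector $b$ has ones in its first $r$ coordinates, and a digit 1 for each clause in the next $r$. Its last $2r$ coordinates are $rU-b_1,\dots,rU-b_{2r}$.

If $\Phi$ is satisfiable, some $r$ vectors sum to $b$. Conversely, suppose that $r$ vectors have sum at most $b$ in every coordinate. The last $2r$ coordinates force equality, so there is one vector from each variable group. Each clause has three literals, so no carries occur, and the combined assignment satisfies $\Phi$.

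*Tasks.* A *heavy* task has weight $g$, and a *unit* task has weight 1. Let $s_j=A(A+2)^j$. A *cluster* of height 0 is one heavy task. A cluster of height $j+1$ consists of two clusters of height $j$ separated by $As_j$ unit tasks. A cluster of height $j$ thus has $2^j$ heavy tasks and weight at most $s_j$.

For each vector $u$, put $u_0=0$ and define

$$Y_j(u)=2^d\big((d-j)U+u_j\big)\quad(0\le j\le d),\qquad Y_{d+1}(u)=0.$$

The numbers $(Y_j(u)-Y_{j+1}(u))/2^j$ are nonnegative integers. The *segment* of $u$ consists of that many clusters of height $j$, for $j=0,\dots,d$, each followed by $As_d$ unit tasks. From here on, "cluster" refers to these top-level clusters.

Exactly $Y_j(u)$ heavy tasks of the segment lie in clusters of height at least $j$. In particular, every segment has $M=2^ddU$ heavy tasks, and weight at most $S=M(A+1)s_d$. The chain consists of all the segments, each followed by $AS$ unit tasks. It has at most $G(A+1)S=2^{O(h+r\lg A)}$ tasks, which determines $C$. Append unit tasks until there are exactly $N$ tasks.

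*Processors.* Put $b_0=0$ and define

$$Z_j=\sum_uY_j(u)-2^d\big((d-j)rU+b_j\big)\quad(0\le j\le d),\qquad Z_{d+1}=0.$$

Use $r$ processors of speed $S$, and $k_j=(Z_j-Z_{j+1})/2^j$ processors of speed $s_j$ for each $j$. Add one processor of speed 1 for every unit task. If some $k_j$ is negative, report that $\Phi$ is unsatisfiable. The next paragraph justifies this report.

*Proof of (ii).* Select $r$ vectors with sum $b$, and give their segments to the processors of speed $S$. The unselected vectors satisfy $\sum Y_j(u)=Z_j$. Hence their segments contain exactly $k_j$ clusters of height $j$, and in particular $k_j\ge0$. Give these clusters to the processors of speed $s_j$, and give each remaining unit task its own processor. The cost is at most 1.

At any cost below 1, the processors of speed 1 must be idle. The others have total speed at most $rS+GMs_d\le2GS<W$. So $B_{opt}=1$.

*Proof of (iii).* Consider a mapping of cost less than $g$. We bound the number of heavy tasks on each processor.

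- A processor of speed 1 holds none.
- A processor of speed $S$ cannot hold $AS$ unit tasks. Its heavy tasks lie in one segment, so there are at most $M$.
- A processor of speed $s_j$ cannot hold $As_j$ unit tasks. Its heavy tasks lie in one cluster. If that cluster has height at least $j$, they lie in one of its subclusters of height $j$. So there are at most $2^j$, with equality only in a cluster of height at least $j$.

The total number of heavy tasks is

$$GM=rM+Z_0=rM+\sum_j2^jk_j,$$

so all these bounds are attained. The processors of speed $S$ therefore take all the heavy tasks of $r$ distinct segments, which we call selected. The processors of speeds $s_j,\dots,s_d$ hold $Z_j$ heavy tasks, all in clusters of height at least $j$ in unselected segments. Thus

$$Z_j\le\sum_{u\text{ unselected}}Y_j(u),\qquad\text{that is,}\qquad\sum_{u\text{ selected}}u_j\le b_j.$$

This holds for every $j$, so $\Phi$ is satisfiable. □

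THEOREM 12. *Assume ETH. There is a constant $\kappa>0$ for which the following hold.*

*(a) For fixed $1\le\alpha<g$, no algorithm achieves ratio $\alpha$ on all instances of granularity at most $g$ in $O(N^{\kappa\lg N/\lg\lceil g\rceil})$ time.*

*(b) Let $\alpha(N)$ be nondecreasing, integer-valued, and computable in time polynomial in $\lg N$, with $2\le\alpha(N)\le N^\kappa$ for all large $N$. No algorithm achieves ratio $\alpha(N)$ on all instances in $O(N^{\kappa\lg N/\lg\alpha(N)})$ time.*

*In particular, no polynomial-time algorithm achieves ratio $N^{o(1)}$.*

PROOF. In (a), let $g'(N)$ be a fixed rational in $(\alpha,g]$. In (b), let $g'(N)=\alpha(N)+1$. The instances of Lemma 11 with heavy weight $g'$ have $B_{opt}\ge1$, and hence granularity at most $g'$. In either case, the supposed algorithm distinguishes (ii) from (iii).

Put $a(L)=\lg\lceil g'(2^L)\rceil$. This function is nondecreasing, and $a(L)\le2\kappa L$ for large $L$. On $N=2^L$ tasks, the algorithm takes $O(2^{2\kappa L^2/a(L)})$ time.

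Given a formula with $n$ large, let $L$ be the least positive integer such that $L^2\ge18C^2n\,a(L)$. Put $h=\lfloor L/(3C)\rfloor\ge L/(6C)$. If $\kappa\le1/(6C)$, then

$$h+\lceil n/h\rceil a(L)\le\frac L{3C}+\frac{6Cn\,a(L)}L+2\kappa L\le\frac LC.$$

So Lemma 11 applies with $N=2^L$.

By the minimality of $L$, we have $L^2\le4(L-1)^2<72C^2n\,a(L)$. Consequently,

$$L\le2\kappa L^2/a(L)\le144\kappa C^2n.$$

The reduction and the algorithm together decide the formula in $2^{O(\kappa n)}$ time, with an absolute constant in the exponent. For small enough $\kappa$, this contradicts ETH.

For the last statement, apply (b) with $\alpha(N)=\lceil N^{1/k}\rceil$, where the integer $k$ is large compared with $1/\kappa$ times the exponent of the running time. □

### 5.2 NP-Hardness Below $\sqrt2$

If the speeds span only a polynomial range, rounding and Lemma 1 give any fixed ratio above 1 in quasi-polynomial time. The following construction uses an exponential range.

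THEOREM 13. *For every fixed $\alpha<\sqrt2$, approximating CP with ratio $\alpha$ is NP-hard when weights and speeds are written in binary.*

PROOF. We reduce from 3-SAT. Number the variables $1,\dots,v$ and the clauses $v+1,\dots,v+m$. Let $\Delta\ge3$ be an integer to be fixed later, and put $p_s=2s\Delta$. Let $\rho=\sqrt2-1$, so that

$$1+\rho=\sqrt2<1/\rho\quad\text{and}\quad2\sum_{i=1}^{\Delta}\rho^i=\sqrt2\,(1-\rho^\Delta).\tag{5}$$

*A tree.* From a root, draw one path for each of the $2v$ literals, down to depth $p_{v+1}-1$. To each of the two paths of variable $s$, attach two extra leaves at depth $p_s+\Delta$.

From the end of each literal path, draw two *branches* for every clause $s$. Each branch is a path down to depth $p_s+\Delta-1$, followed by leaves at depth $p_s+\Delta$. The two branches have three leaves and one leaf if the literal occurs in clause $s$. Otherwise they have two leaves each.

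*Tasks.* The *level* of an edge is the depth of its lower end. Walk around the tree in depth-first order. Each traversal of a level-$j$ edge, in either direction, creates a task of level $j$ and weight $\rho^j$. Consecutive tasks differ in level by at most one. Let $n_j$ be the number of level-$j$ tasks, and let $T(u)$ be the subchain created below vertex $u$.

Suppose that $u$ has depth $p_s$. Then $T(u)$ has exactly two tasks on each level $p_s+1,\dots,p_s+\Delta-1$, and between two and six tasks on level $p_s+\Delta$. Call $u$ *eligible* if it has six. For a variable, the eligible vertices lie on its two literal paths. For a clause, they lie on its three-leaf branches.

Write $T^-(u)$ for $T(u)$ with either one of its end tasks removed. For fixed $s$, all eligible $u$ have the same number $a_{s,j}$ of level-$j$ tasks in $T^-(u)$. For variables, this holds because every literal has two branches and four leaves per clause.

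*Processors.* Create $n_j-\sum_sa_{s,j}$ processors of level $j$ and speed $\rho^j$, and one extra processor on each level $p_s$. Let $k_j$ be the total number on level $j$. If one of these differences is negative, the next paragraph shows that the formula is unsatisfiable, and we stop.

*Satisfiable formulas.* Fix a satisfying assignment. For a variable $s$, choose the eligible vertex $u_s$ on its false literal. For a clause $s$, choose an eligible $u_s$ below a true literal. The subchains $T^-(u_s)$ are disjoint. Give each to the extra processor on level $p_s$, and give every other task a processor of its own level. By (5), the cost is at most

$$\sqrt2-\rho+N\rho^\Delta=1+N\rho^\Delta.$$

*Mappings of small cost.* Suppose that a mapping has cost below $\sqrt2(1-\rho^\Delta)$. By (5), a level-$j$ processor holds no task of smaller level. If it holds a level-$j$ task, it holds nothing else, and we call it *plain*.

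We show, in increasing order of levels, that all processors are plain except for one processor $Q_s$ on each level $p_s$, which holds $T^-(u_s)$ for an eligible $u_s$. For $j<p_1$, we have $k_j=n_j$, so all processors on these levels are plain.

Assume the claim for the levels smaller than $p_s$. The faster processors leave exactly $k_{p_s}-1$ tasks of level $p_s$, so exactly one processor $Q_s$ on that level is not plain. All its tasks have level greater than $p_s$, so its part lies in $T(u)$ for some $u$ of depth $p_s$. By (5), it cannot hold all of $T(u)$, and so it holds at most one of the two end tasks. It therefore holds at most $a_{s,j}$ tasks on each level $j=p_s+1,\dots,p_s+\Delta$.

Consider these levels in order. After $Q_1,\dots,Q_{s-1}$ are accounted for, $k_j+a_{s,j}$ tasks of level $j$ remain. They can go only to $Q_s$ and to the $k_j$ processors of level $j$. Hence $Q_s$ holds exactly $a_{s,j}$ of them, and all level-$j$ processors are plain.

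It follows that $u$ is eligible. Moreover, $Q_s$ holds one end task of $T(u)$ and both tasks of level $p_s+2$, which are the second and the next-to-last. By contiguity, its part is $T^-(u)$, and we set $u_s=u$. On each further level $j<p_{s+1}$, exactly $k_j$ tasks remain, so all processors on that level are plain. This proves the claim.

For each variable $s$, make the literal whose path contains $u_s$ false. The parts are disjoint, so for a clause $s$, the vertex $u_s$ cannot lie below a false literal. Since $u_s$ is eligible, the clause contains a true literal. Thus the formula is satisfiable.

*Size.* We have $N=O(vm(v+m)\Delta)$. For any fixed $\epsilon>0$, some $\Delta=O(\lg(vm/\epsilon))$ gives $N\rho^\Delta\le\epsilon$. Round the weights and speeds to rationals with relative error at most $\epsilon$. These have polynomially many bits, and every cost changes by a factor $1\pm O(\epsilon)$. The gap between satisfiable and unsatisfiable formulas is then $\sqrt2-O(\epsilon)$, which exceeds $\alpha$ for small $\epsilon$. □

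## 6 Conclusion

When the processors may be permuted, near-optimal load balance can be guaranteed in polynomial time as long as the slowest processor can execute the heaviest task within the optimal time. Under ETH, this is the exact limit in terms of granularity: for a fixed bound $g>1$, the best polynomial-time ratio is $g$. On unrestricted instances, and again under ETH, the time needed for ratio $\alpha$ is $N^{\Theta(\lg N/\lg\alpha)}$ from $\alpha=\varphi+\epsilon$ up to a fixed power of $N$.

Two questions remain. We have not determined whether ratios between $\sqrt2$ and $\varphi$ are attainable in quasi-polynomial time. Also, the exponent in Theorem 9 is too large for practical use, and we do not know whether it can be made independent of $\epsilon$.
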